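# The Loss in the Hamming Relaxation for Irregular-Distance and Function-Correcting Codes with $b$-Symbol and Sum-Rank Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Plotkin-type bounds for function-correcting codes (FCCs) under the $b$-symbol and sum-rank distances stay valid when these distances are relaxed to the Hamming distance over $q^b$ or $q^m$ letters, where $m\times m$ is the block size. We ask how much length this relaxation can lose. Fix $q$ and $b,m\ge2$, and consider all distance requirement matrices on $M$ codewords that can be met with length $N$ in the Hamming distance. Under the $b$-symbol distance, the largest loss is $\Theta(N^{2/3}(\log M)^{1/3})$ for $N\le M\le 2^N$. Under the sum-rank distance, it is $\Theta(\sqrt{N\log M})$ for $N^2\le M\le 2^N$. For the matrices that arise from functions, with message length $k$ and $t$ errors, the loss is $O(\sqrt{tk}+k)$ under both distances. For infinitely many $t$, it is at least of order $\sqrt t$ for some linear functions with $k=O(\log t)$. We also improve the Plotkin-type redundancy bounds by an explicit term of order $\sqrt t$ when $k=o(\sqrt t)$ and the number of function values grows faster than $t^{3/2}$.

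## I. Introduction

Lenz *et al.* [1] introduced function-correcting codes (FCCs) for receivers that need one function of a message and not the message itself. An FCC has to separate only those messages on which the function differs. Its parity vectors therefore form an *irregular-distance code*, in which a distance requirement matrix (DRM) prescribes a separate distance for each pair of codewords. Bounds on the optimal redundancy follow from bounds on the length of such codes.

The $b$-symbol distance [2], [3] describes devices that read overlapping windows of $b$ symbols. The sum-rank distance [4] adds the ranks of the errors in several matrix blocks. FCCs and Plotkin-type bounds for these distances were given in [5] and [6], respectively. Simplified bounds for linear functions appear in [6] and [7]. Sampath, Rashid Ummer and Rajan [8] extended the simplified bounds to arbitrary functions under both distances.

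The two bounds in [8] have the same form, with constants $1-q^{-b}$ and $1-q^{-m}$. This is because a window, or a column of a block, is a letter from an alphabet of size $Q=q^b$ or $Q=q^m$. Both bounds apply to every Hamming-distance code over this alphabet that meets the DRM. We call the passage to such codes the *Hamming relaxation*. It also gives the induced bounds for ordinary codes in [4] and [9].

Some results in the opposite direction are known. Kurz [10] showed that linear $b$-symbol codes of fixed dimension attain a Griesmer-type bound when the distance is large. Sum-rank codes can be built from Hamming-distance codes by concatenation [11]. To the best of our knowledge, the worst-case loss in the relaxation has not been determined for either distance. This loss limits every bound that uses the relaxation, whether or not it is of Plotkin type.

In this paper, we determine the order of the loss and find that it differs for the two distances. For fixed $q$ and $b,m\ge2$, our contributions are the following.

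- Over all $M\times M$ DRMs of Hamming length at most $N$, the largest loss under the $b$-symbol distance is $\Theta(N^{2/3}(\log M)^{1/3})$ for $N\le M\le2^N$ (Theorem 1).
- Under the sum-rank distance, the largest loss is $\Theta(\sqrt{N\log M})$ for $N^2\le M\le2^N$ (Theorem 4). A different Hamming problem, with one letter per block, gives the shortest sum-rank length of every $M\times M$ DRM to within $24\log M$ (Theorem 3).
- For DRMs of functions, the loss is $O(\sqrt{tk}+k)$. For infinitely many $t$, it is $\Omega(\sqrt t)$ for suitable functions with $k=O(\log t)$. The lower estimate comes from new redundancy bounds, which exceed the Plotkin-type bounds of [5]–[8] when $k=o(\sqrt t)$ and $|\mathrm{Im}(f)|/t^{3/2}\to\infty$ (Theorems 2 and 5).

The worst-case matrices in Theorems 1 and 4 are general DRMs and are not claimed to arise from functions. Their construction combines two known ideas. One is the counting argument of Alon and Klartag [13] for inner-product sketches; see also Larsen and Nelson [14]. The other is the rigidity of colourings of products of complete graphs, due to Greenwell and Lovász [15].

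### A. Organization

Section II contains the definitions and two standard lemmas. Section III treats the $b$-symbol distance, first for general DRMs and then for FCCs. Section IV does the same for the sum-rank distance. Section V gives the conclusions.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $H_2$ is the binary entropy in bits. The Hamming distance is $d_H$, and $\delta$ is $d_H$ divided by the length. The prime power $q$ and the integers $b,m\ge2$ are fixed, and implied constants depend only on them. We take $Q=q^b$ for the $b$-symbol distance and $Q=q^m$ for the sum-rank distance. In both cases $\theta=1-1/Q$.

## II. Preliminaries

### A. $b$-symbol and sum-rank distances

**Definition 1** ($b$-symbol distance [3]). The $j$th *window* of $\mathbf x\in\mathbb F_q^n$ is $(x_j,\dots,x_{j+b-1})$, with indices taken modulo $n$. The read vector $\pi_b(\mathbf x)\in(\mathbb F_q^b)^n$ lists the $n$ windows, and $d_b(\mathbf x,\mathbf y)=d_H(\pi_b(\mathbf x),\pi_b(\mathbf y))$.

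**Definition 2** (Sum-rank distance [4]). For $\mathbf X,\mathbf Y\in(\mathbb F_q^{m\times m})^n$, let $d_{srk}(\mathbf X,\mathbf Y)=\sum_{j=1}^n \mathrm{rk}(X_j-Y_j)$. The length $n$ is counted in blocks.

### B. Irregular-distance codes

A DRM is a symmetric $M\times M$ matrix $\mathbf D$ of non-negative integers with zero diagonal, where $M\ge2$. A *$\mathbf D$-code* is a list of $M$ words in which the $i$th and $j$th words have distance at least $[\mathbf D]_{ij}$. Words may repeat, as the parity vectors of an FCC do.

Let $N_b(\mathbf D)$, $N_{srk}(\mathbf D)$ and $N_H(\mathbf D)$ be the shortest lengths of a $\mathbf D$-code under $d_b$, $d_{srk}$ and the Hamming distance over $Q$ letters. We write $N_H(M,d)$ when all off-diagonal entries equal $d$. Passing to read vectors, or to the sequence of all columns, gives

$$N_H(\mathbf D)\le N_b(\mathbf D),\qquad N_H(\mathbf D)\le mN_{srk}(\mathbf D).\tag{1}$$

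**Definition 3** (Worst-case loss). Let

$$G_b(N,M)=\max_{\mathbf D}\bigl(N_b(\mathbf D)-N_H(\mathbf D)\bigr),\qquad G_{srk}(N,M)=\max_{\mathbf D}\bigl(mN_{srk}(\mathbf D)-N_H(\mathbf D)\bigr),$$

where $\mathbf D$ ranges over the $M\times M$ DRMs with $N_H(\mathbf D)\le N$.

Both quantities are non-decreasing in $M$, since a DRM can be padded with zero rows and columns.

One coordinate of a $Q$-ary code with $M$ words separates at most

$$T_M=\tfrac12\bigl(\theta M^2-a(Q-a)/Q\bigr),\qquad a=M\bmod Q,$$

pairs of words. Equality holds when the letter frequencies differ by at most one. This gives the Plotkin bound

$$N_H(\mathbf D)\ge\frac1{T_M}\sum_{i<j}[\mathbf D]_{ij}.\tag{2}$$

Put $\lambda_M=\binom M2/T_M$, so that $N_H(M,d)\ge\lambda_Md$. We have $1\le\lambda_M\le1/\theta$. Moreover, $\lambda_M=1$ for $M\le Q$, and $\lambda_M\to1/\theta$ as $M\to\infty$.

### C. Function-correcting codes

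Let $f$ be a function on $\mathbb F_q^k$ or on $(\mathbb F_q^{m\times m})^k$, and let $E=|\mathrm{Im}(f)|\ge2$. We assume $t\ge1$. For the $b$-symbol distance we also assume $k\ge b$ and $t\ge2b$.

**Definition 4** (FCC [1], [5], [6]). An encoding $\mathbf u\mapsto(\mathbf u,\mathbf p(\mathbf u))$ is an FCC for $f$ if messages with different function values have encodings at distance at least $2t+1$. The least possible length of $\mathbf p(\mathbf u)$ is the optimal redundancy, denoted by $r_b^f$ or $r_{srk}^f$.

The DRMs $\mathbf B_f$ and $\mathbf D_f$ are indexed by the messages. Their $(\mathbf u,\mathbf v)$ entries vanish if $f(\mathbf u)=f(\mathbf v)$. Otherwise they are $[2t-b+2-d_b(\mathbf u,\mathbf v)]^+$ and $[2t+1-d_{srk}(\mathbf u,\mathbf v)]^+$, respectively. By [5, Theorem 3.2] and [6, Theorem 1],

$$N_b(\mathbf B_f)\le r_b^f,\qquad N_{srk}(\mathbf D_f)=r_{srk}^f.\tag{3}$$

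The general Plotkin-type bounds of [5] and [6] equal the bounds obtained by combining (1), (2) and (3). The simplified bounds of [6]–[8] replace the sum in (2) by a lower estimate. Hence all these bounds on $r_b^f$ are at most $\min\{N_H(\mathbf B_f),2t/\theta\}$, and all these bounds on $mr_{srk}^f$ are at most $\min\{N_H(\mathbf D_f),2t/\theta\}$.

### D. Codes under the Hamming distance

The next two lemmas are standard. We include their proofs.

**Lemma 1.** *Let $M\ge2$.*

*(a) For real $s\ge0$, there are $M$ binary words of length $\lceil4s+16\log M\rceil$ with pairwise distances at least $s$.*

*(b) Given $M$ words of a common length and an integer $\ell\ge1$, there are coordinates $j_1\le\dots\le j_\ell$ such that restricting to them changes each relative distance $\delta$ by at most $\sqrt{(\log M)/\ell}$.*

*Proof.* For (a), choose uniformly random words of the stated length $\ell$. By Hoeffding's inequality, a given pair has distance below $\ell/4$ with probability at most $e^{-\ell/8}\le M^{-2}$. For (b), choose $\ell$ independent uniform coordinates and sort them. A given pair fails with probability at most $2M^{-2}$. In both cases, a union bound over the $\binom M2$ pairs finishes the proof. ∎

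**Lemma 2** (Gold-type codes, cf. [17]). *For odd $h\ge3$, we have $N_H\bigl(Q^{2h},\,\theta Q^h-Q^{(h-1)/2}\bigr)\le Q^h$.*

*Proof.* Let $\mathrm{Tr}$ be the trace from $\mathbb F_{Q^h}$ to $\mathbb F_Q$. Consider the linear code formed by the functions $x\mapsto\mathrm{Tr}(\beta x^{Q+1}+\gamma x)$ on $\mathbb F_{Q^h}$, for $\beta,\gamma\in\mathbb F_{Q^h}$. If $\beta=0$ and $\gamma\ne0$, the weight is $\theta Q^h$.

Let $\beta\ne0$ and $\phi(x)=\mathrm{Tr}(\beta x^{Q+1})$. A nonzero $x$ in the radical of the associated bilinear form satisfies $(\beta x^{Q+1})^{Q-1}=-1$. For odd $Q$, taking norms gives $1=(-1)^h$, which is false. For even $Q$, we get $\beta x^{Q+1}\in\mathbb F_Q^*$, so $\phi(x)\ne0$.

Thus $\phi$ is nonsingular. It is therefore equivalent to $x_1x_2+\dots+x_{h-2}x_{h-1}+cx_h^2$ with $c\ne0$ [18, Ch. 6]. After a translation, the codeword is $x_1x_2+\dots+x_{h-2}x_{h-1}+p(x_h)$, where $p$ is a quadratic polynomial with $\nu\le2$ roots.

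The sum of products takes each nonzero value $Q^{h-2}-Q^{(h-3)/2}$ times, and it takes the value zero $Q^{(h-1)/2}$ more times than that. So the codeword has $Q^{h-1}+(\nu-1)Q^{(h-1)/2}$ zeros. ∎

For odd $h\ge3$, define

$$t_h=\bigl\lfloor(\theta Q^h-Q^{(h-1)/2}-1)/2\bigr\rfloor.$$

As $h\to\infty$, Lemma 2 gives

$$N_H(Q^{2h},2t_h+1)\le Q^h=\frac{2t_h}{\theta}+\bigl(Q^{-1/2}+o(1)\bigr)\sqrt{\frac{2t_h}{\theta^3}}.\tag{4}$$

## III. Loss in the Hamming Relaxation under the $b$-Symbol Distance

This section determines the order of $G_b$. For the lower bound, we build a DRM from a list of binary words. A short $b$-symbol code for this DRM yields binary words that have few runs and nearly the same relative distances as the list. A counting argument shows that this is impossible for some list.

The following two lemmas are used in the proofs of Theorems 1 and 4. The first is a binary version of the argument in [13, Lemma 5.1].

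**Lemma 3.** *Let $g\ge1$ and $n\ge100g$ be integers, and put*

$$S=20n\cdot24^g,\qquad \varepsilon=\tfrac1{40}\sqrt{g/n}.$$

*Let $\mathcal F$ be a family of at most $2^{4n/5}$ binary words of a common length. Then there is a list $Z=(\mathbf z_1,\dots,\mathbf z_S)$ in $\{0,1\}^n$ such that no list $(\tilde{\mathbf z}_1,\dots,\tilde{\mathbf z}_S)$ in $\mathcal F$ satisfies*

$$|\delta(\tilde{\mathbf z}_s,\tilde{\mathbf z}_{s'})-\delta(\mathbf z_s,\mathbf z_{s'})|<\varepsilon\quad\text{for all }s,s'.\tag{5}$$

*Proof.* Since $H_2(0.01)<0.1$, the Gilbert bound gives a set $\mathcal X\subseteq\{0,1\}^n$ of size at least $2^{0.9n}$ with pairwise distances greater than $n/100$.

Fix distinct $\mathbf x,\mathbf x'\in\mathcal X$, at distance $w>n/100\ge g$. For uniform $\mathbf y\in\{0,1\}^n$, the difference $d_H(\mathbf x,\mathbf y)-d_H(\mathbf x',\mathbf y)$ is a sum of $w$ independent uniform signs. Split these signs into $g$ groups, each of size at least $w/(2g)$.

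A sum $R$ of $u$ signs has $\mathbb ER^2=u$ and $\mathbb ER^4\le3u^2$. The Paley–Zygmund inequality and symmetry give $\Pr[R\ge\sqrt{u/2}]\ge1/24$. With probability at least $24^{-g}$, this event occurs in all the groups, and then

$$|\delta(\mathbf x,\mathbf y)-\delta(\mathbf x',\mathbf y)|\ge\frac{\sqrt{wg}}{2n}\ge2\varepsilon.\tag{6}$$

Choose $K=2n\cdot24^g$ independent words $\mathbf y_1,\dots,\mathbf y_K$. The probability that (6) fails for all of them is at most $e^{-2n}$. There are fewer than $4^n$ pairs in $\mathcal X$. We can therefore fix these words so that every pair satisfies (6) for some $\mathbf y_i$.

Now consider the $|\mathcal X|^{9K}$ lists $(\mathbf y_1,\dots,\mathbf y_K,\mathbf x_1,\dots,\mathbf x_{9K})$ with all $\mathbf x_i\in\mathcal X$. They have length $10K=S$. By (6), one list in $\mathcal F$ cannot satisfy (5) for two of them. Since $|\mathcal F|^{10K}\le2^{8nK}<|\mathcal X|^{9K}$, one of them has the required property. ∎

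Let $\Sigma$ be an alphabet of $Q$ letters containing $0$ and $1$. For $a=(a_0,a_1)\in\Sigma^2$ and a binary word $\mathbf z$, let $a[\mathbf z]$ be the word obtained by replacing each $0$ by $a_0$ and each $1$ by $a_1$. Given a list $Z=(\mathbf z_1,\dots,\mathbf z_S)$ in $\{0,1\}^n$, define a DRM of order $Q^2S$ by

$$[\mathbf D_Z]_{(s,a),(s',a')}=d_H\bigl(a[\mathbf z_s],a'[\mathbf z_{s'}]\bigr).$$

Some entries equal $n$, and the words $a[\mathbf z_s]$ can be repeated. Hence, for every integer $L\ge1$,

$$N_H(L\mathbf D_Z)=Ln.\tag{7}$$

The next lemma recovers binary words from any code that nearly meets a scaled copy of $\mathbf D_Z$. Its first step is the two-factor case of the colouring theorem in [15].

**Lemma 4.** *Let $\Delta\ge0$. Suppose that $\mathbf c(s,a)$, for $s\in[S]$ and $a\in\Sigma^2$, are words of length $r$ over $Q$ letters and satisfy*

$$d_H\bigl(\mathbf c(s,a),\mathbf c(s',a')\bigr)\ge\frac rn[\mathbf D_Z]_{(s,a),(s',a')}-\Delta.\tag{8}$$

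*Then there are words $\tilde{\mathbf z}_s\in\{0,1\}^r$ and sets $J_s\subseteq[r]$, with $|J_s|\le Q^4\Delta/2$, that have the following properties.*

*(a) If $j\notin J_s$ and $e=\tilde z_{s,j}$, then $c_j(s,a)=\psi_{s,j}(a_e)$ for all $a$, where $\psi_{s,j}$ is a bijection from $\Sigma$ to the code alphabet.*

*(b) For all $s,s'$, we have $|\delta(\tilde{\mathbf z}_s,\tilde{\mathbf z}_{s'})-\delta(\mathbf z_s,\mathbf z_{s'})|\le2Q^4\Delta/r$.*

*Proof.* Call $a$ and $a'$ *opposite* if $a_0\ne a'_0$ and $a_1\ne a'_1$. In that case $a[\mathbf z_s]$ and $a'[\mathbf z_s]$ differ everywhere. By (8), $\mathbf c(s,a)$ and $\mathbf c(s,a')$ then agree in at most $\Delta$ coordinates. Let $J_s$ be the set of coordinates at which some opposite pair agrees. There are at most $Q^4/2$ such pairs, so $|J_s|\le Q^4\Delta/2$.

Fix $j\notin J_s$, and colour the grid $\Sigma^2$ by $a\mapsto c_j(s,a)$. Any two cells of one colour share a row or a column, so each colour class lies in a single row or column. As $Q$ classes cover $Q^2$ cells, each class is a full row or a full column. Every row meets every column, so the classes are all rows or all columns. This defines $\tilde z_{s,j}$ and proves (a). Put $\tilde z_{s,j}=0$ for $j\in J_s$.

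For (b), fix $s\ne s'$. For distinct letters $\alpha,\beta$, the entry of $\mathbf D_Z$ at $(s,(\alpha,\alpha))$, $(s',(\beta,\beta))$ is $n$. So the corresponding codewords agree in at most $\Delta$ coordinates. Let $J$ be the union of $J_s$, $J_{s'}$ and these $Q(Q-1)$ agreement sets. Then $|J|+\Delta\le2Q^4\Delta$.

For $j\notin J$, we have $\psi_{s,j}(\alpha)\ne\psi_{s',j}(\beta)$ whenever $\alpha\ne\beta$. Hence $\psi_{s,j}=\psi_{s',j}$. It follows that, outside $J$:

- $\mathbf c(s,(0,1))$ and $\mathbf c(s',(0,1))$ differ exactly where $\tilde{\mathbf z}_s$ and $\tilde{\mathbf z}_{s'}$ differ;
- $\mathbf c(s,(0,1))$ and $\mathbf c(s',(1,0))$ differ exactly where $\tilde{\mathbf z}_s$ and $\tilde{\mathbf z}_{s'}$ agree.

The entries of $\mathbf D_Z$ for these two pairs are $d_H(\mathbf z_s,\mathbf z_{s'})$ and $n-d_H(\mathbf z_s,\mathbf z_{s'})$. By (8),

$$\delta(\tilde{\mathbf z}_s,\tilde{\mathbf z}_{s'})\ge\delta(\mathbf z_s,\mathbf z_{s'})-\frac{2Q^4\Delta}r,\qquad 1-\delta(\tilde{\mathbf z}_s,\tilde{\mathbf z}_{s'})\ge1-\delta(\mathbf z_s,\mathbf z_{s'})-\frac{2Q^4\Delta}r.$$

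Together these inequalities give (b). ∎

**Theorem 1.** *Fix $q$ and $b\ge2$. For all sufficiently large $N$ and all $M$ with $N\le M\le2^N$,*

$$G_b(N,M)=\Theta\bigl(N^{2/3}(\log M)^{1/3}\bigr).$$

*The upper bound holds whenever $2\le M\le2^N$.*

*Proof.* **Upper bound.** Put $\Gamma=N^{2/3}(\log M)^{1/3}$, $\ell=\lceil\Gamma\rceil$ and $L=\lceil N/\ell\rceil$. Take a $\mathbf D$-code of length $N$ over the alphabet $\mathbb F_q^b$. Restrict it to $\ell$ coordinates by Lemma 1(b). The new relative distances $\delta'_{ij}$ satisfy $N\delta'_{ij}\ge[\mathbf D]_{ij}-\Gamma$.

Replace each letter $\mathbf v\in\mathbb F_q^b$ by the first $L+b-1$ symbols of the periodic sequence $\mathbf v\mathbf v\mathbf v\cdots$. The $L$ windows inside this segment are cyclic shifts of $\mathbf v$. For example, $\mathbf v=011$ and $L=4$ give the segment $011011$, with windows $011,110,101,011$. The segments of two different letters differ in all $L$ windows.

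The resulting $q$-ary words have length $\ell(L+b-1)\le N+b\ell$. The $i$th and $j$th words differ in $L\ell\delta'_{ij}\ge[\mathbf D]_{ij}-\Gamma$ windows that lie inside segments.

Append the words of Lemma 1(a) with $s=\Gamma$. Each appended position at which two words differ starts a further window in which they differ. We obtain a $\mathbf D$-code under $d_b$ of length $N+O(\Gamma+\log M)$. Since $\log M\le N$, we have $\log M\le\Gamma$, and the upper bound follows.

**Lower bound.** Put

$$g=\lfloor10^{-4}\log M\rfloor,\qquad n=\lfloor N^{2/3}g^{1/3}\rfloor,\qquad L=\lfloor N/n\rfloor,$$

and take $S$ and $\varepsilon$ as in Lemma 3. For large $N$, we have

$$g\ge1,\quad \log M\le2\cdot10^4g,\quad n\ge100g,\quad L\ge\tfrac12\sqrt{n/g},\quad Q^2S\le M.\tag{9}$$

The third inequality uses $g\le10^{-4}N$. The fourth uses $n\le N$ and $n^{3/2}\le N\sqrt g$. The last uses $n\le M^{2/3}(\log M)^{1/3}$ and $24^g\le M^{0.001}$.

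Let $A=2\cdot10^8$, and fix an absolute constant $0<\eta<1/320$ with $AH_2(\eta/A)\le1/2$. A *change* in a binary word is a pair of adjacent unequal bits. Let $\mathcal F$ consist of the words of length $An$ with at most $\eta n$ changes. Then

$$|\mathcal F|\le2\sum_{i\le\eta n}\binom{An}i\le2^{1+n/2}\le2^{4n/5}.$$

Take the list $Z$ given by Lemma 3 for this family, and put $\mathbf D=L\mathbf D_Z$. By (7) and (9), this DRM has order at most $M$, and $N_H(\mathbf D)=Ln\le N$.

Let $\Delta=\eta n/Q^4$, and suppose that $r=N_b(\mathbf D)\le Ln+\Delta$. Let $\mathbf p(s,a)$ be the words of a $\mathbf D$-code of length $r$ under $d_b$. The entries of $\mathbf D_Z$ are at most $n$, and $0\le r-Ln\le\Delta$. So the read vectors $\mathbf c(s,a)=\pi_b(\mathbf p(s,a))$ satisfy (8). Let $\tilde{\mathbf z}_s$ and $J_s$ be as in Lemma 4. By part (b) of that lemma and (9), the relative distances of the $\tilde{\mathbf z}_s$ differ from those of $Z$ by at most

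$$\frac{2Q^4\Delta}r\le\frac{2\eta}L\le4\eta\sqrt{g/n}<\frac\varepsilon2.\tag{10}$$

We now use the overlap between windows. Suppose that $j,j+1\in[r]\setminus J_s$, and put $e=\tilde z_{s,j}$ and $e'=\tilde z_{s,j+1}$. The symbol $p_{j+1}(s,a)$ is the second component of $\psi_{s,j}(a_e)$. As $\psi_{s,j}$ maps onto $\mathbb F_q^b$, this symbol is a non-constant function of $a_e$. It is also the first component of $\psi_{s,j+1}(a_{e'})$, and hence a function of $a_{e'}$ alone. Therefore $e=e'$. It follows that each $\tilde{\mathbf z}_s$ has at most $2|J_s|\le\eta n$ changes.

Finally, apply Lemma 1(b) to the words $\tilde{\mathbf z}_s$ with $\ell=An$. The coordinates are taken in order, so the number of changes does not increase and the new words lie in $\mathcal F$. By (9), their relative distances move by at most

$$\sqrt{\frac{\log S}{An}}\le\frac1{100}\sqrt{g/n}<\frac\varepsilon2.$$

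Together with (10), this gives a list in $\mathcal F$ that satisfies (5), contrary to the choice of $Z$. Hence $G_b(N,M)>\eta n/Q^4$, which has the stated order. ∎

Some lower restriction on $M$ is necessary in Theorem 1. By Carathéodory's theorem, the relative distances of a code with $M$ words are a convex combination of those of at most $\binom M2+1$ coordinates. For a coordinate of weight $w$, use one segment with $\lceil wN\rceil$ windows. This gives $G_b(N,M)\le b\bigl(\binom M2+1\bigr)$ for every $N$.

### A. Function-correcting codes under the $b$-symbol distance

We now turn to the DRMs of functions. The next two lemmas also hold for $b=1$, and this case is used in Section IV.

**Lemma 5.** *Let $b\ge1$, $E\ge2$ and $d\ge1$. There are $E$ words over $\mathbb F_q$ of length*

$$\lambda_Ed+O\bigl(\sqrt{d\log E}+\log E\bigr)$$

*such that any two differ in at least $d$ of the windows that do not wrap around.*

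*Proof.* Since $\lambda_E=1$ for $E\le Q$, we may assume $E\ge Q$. Put $u=\lfloor E/Q\rfloor\ge1$. We build the words from left to right so that, at every position, each element of $\mathbb F_q^b$ is the window of $u$ or $u+1$ words.

Fix such multiplicities for the first window, and assign the first windows uniformly at random subject to them. At each later step, group the words by their last $b-1$ symbols. Each group has size between $qu$ and $q(u+1)$. By a fixed rule, write this size as a sum of $q$ numbers from $\{u,u+1\}$. Assign the next symbols with these multiplicities, uniformly at random and independently in different groups.

All multiplicities are deterministic, and the process is symmetric in the words. Hence two given words have different $j$th windows with probability $T_E/\binom E2=1/\lambda_E$. Let $Y_j$ be the pair formed by their $j$th windows. The sequence $(Y_j)$ is a time-dependent Markov chain.

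From any state, the next two symbols are $(0,1)$ with probability at least $\bigl(u/(q(u+1))\bigr)^2\ge(2q)^{-2}$. So the chain is in state $(0^b,1^b)$ after $b$ further steps with probability at least $p=(2q)^{-2b}$. Its distributions after $i$ steps, started at the same time from two states, therefore have total variation distance at most $(1-p)^{\lfloor i/b\rfloor}$.

Let $W$ count the differing windows among the first $n$. Summing the last estimate over $i\ge0$ shows that the martingale $\mathbb E[W\mid Y_1,\dots,Y_j]$ has increments of absolute value at most $C=b/p$. Azuma's inequality gives

$$\Pr\Bigl[W<n/\lambda_E-2C\sqrt{n\log E}\Bigr]\le E^{-2}.$$

Some outcome avoids this event for all pairs of words. Since $\lambda_E\le2$, the choice $n=\bigl\lceil(\sqrt{\lambda_Ed}+4C\sqrt{\log E})^2\bigr\rceil$ then gives $W\ge d$ for all pairs. The words have length $n+b-1$. ∎

The next lemma applies a cubic polynomial of Levenshtein's type [16] to the $b$-symbol weight. Define

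$$\sigma_b^2=\sum_{|j|<b}\bigl(q^{-b-|j|}-q^{-2b}\bigr).$$

For $b\ge2$, we have

$$Q\sigma_b^2=1+2\sum_{j=1}^{b-1}q^{-j}-\frac{2b-1}Q>1,\tag{11}$$

because each term $q^{-j}$ is at least $2/Q$.

**Lemma 6.** *Let $b\ge1$ and $n\ge2b$. If $E\ge2$ words in $\mathbb F_q^n$ have pairwise $b$-symbol distances at least a real number $d$, then*

$$\theta n\ge d+\sigma_b\sqrt n-\frac{2n^2}{\sigma_b^2E}.$$

*Proof.* Call a real function on $\mathbb F_q^n$ *positive definite* if it is a non-negative combination of additive characters. This property is preserved by sums, by products and by subtracting the mean. Every such function $P$ satisfies $\sum_{i,j}P(\mathbf c_i-\mathbf c_j)\ge0$, where the $\mathbf c_i$ are the given words.

Let

$$X(\mathbf z)=\theta n-d_b(\mathbf z,\mathbf 0)=\sum_{j=1}^n\Bigl(\mathbf 1\{\text{the }j\text{th window of }\mathbf z\text{ is zero}\}-\frac1Q\Bigr).$$

Indicators of subspaces are positive definite, so $X$ is positive definite with mean zero. Two windows at offset $|j|<b$ cover $b+|j|$ positions, and all other pairs of windows are disjoint. Hence the mean of $X^2$ is $v^2$, where $v=\sigma_b\sqrt n$. Thus $X^2-v^2$ is positive definite. Also $v\le n$, since $|X|\le n$.

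Put $s=\theta n-d$. We may assume $s<v$. Let $F=(X-s)(X+v)^2$. The identity

$$F=X(X^2-v^2)+(2v-s)(X^2-v^2)+2v(v-s)X+2v^2(v-s)$$

gives $\sum_{i,j}F(\mathbf c_i-\mathbf c_j)\ge2v^2(v-s)E^2$.

The terms with $i\ne j$ are non-positive, and $F(\mathbf 0)=d(\theta n+v)^2\le4n^3$. Therefore $2v^2(v-s)E\le4n^3$, which is the claim. ∎

**Theorem 2.** *Fix $q$ and $b\ge2$. Let $f$ be a function on $\mathbb F_q^k$ with $E\ge2$ values, where $k\ge b$ and $t\ge2b$.*

*(a) We have*

$$2t\lambda_E-O(k)\le N_H(\mathbf B_f)\le r_b^f\le2t\lambda_E+O(\sqrt{tk}+k).$$

*(b) Along any sequence with $t\to\infty$, $k=o(\sqrt t)$ and $E/t^{3/2}\to\infty$,*

$$r_b^f\ge\frac{2t}\theta+\bigl(\sigma_b-o(1)\bigr)\sqrt{\frac{2t}{\theta^3}}.$$

*(c) If $t=t_h$, $E=Q^{2h}$ and $k=o(\sqrt t)$, with odd $h\to\infty$, then*

$$r_b^f-N_H(\mathbf B_f)\ge\bigl(\sigma_b-Q^{-1/2}-o(1)\bigr)\sqrt{\frac{2t}{\theta^3}},$$

*where $\sigma_b>Q^{-1/2}$.*

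*Proof.* Choose one message for each function value.

(a) The entries of $\mathbf B_f$ between distinct chosen messages are at least $2t-b+2-k$. So (2) gives the first inequality. The second follows from (1) and (3). For the third, take the words of Lemma 5 with $d=2t+1$ as parity vectors, one for each function value, and use $\log E\le k\log q$.

(b) In an optimal FCC, the encodings of the chosen messages have length $n=k+r_b^f$ and pairwise distances at least $2t+1$. By (a), $n=(1+o(1))2t/\theta$. Apply Lemma 6, noting that both $k$ and $n^2/E$ are $o(\sqrt t)$.

(c) Assigning one word to each function value gives $N_H(\mathbf B_f)\le N_H(E,2t+1)$. Since $E$ has order $t^2$, part (b) applies. Subtract (4) and use (11). ∎

The Plotkin-type bounds of [5], [7] and [8] never exceed $2t/\theta$. Part (b) therefore improves them throughout its range. Part (c) shows that its constant cannot be obtained from any lower bound on $N_H(\mathbf B_f)$.

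For example, part (c) applies to every surjective linear map $\mathbb F_q^{3bh}\to\mathbb F_q^{2bh}$. Here $k=O(\log t)$, so the loss is both $\Omega(\sqrt t)$ and $O(\sqrt{t\log t})$. For binary symbol-pair codes, the two constants in (c) are $\sigma_2=\sqrt5/4$ and $Q^{-1/2}=1/2$.

## IV. Loss in the Hamming Relaxation under the Sum-Rank Distance

In this section $Q=q^m$. The relaxation (1) treats a block as $m$ unrelated letters. We show that, up to a logarithmic error, a block acts as one letter counted $m$ times.

Evaluating a rank-metric code at all projective points gives a long Hamming-distance code [12]. The following lemma keeps only one random evaluation in each block.

**Lemma 7.** *For any $\mathbf P_1,\dots,\mathbf P_M\in(\mathbb F_q^{m\times m})^r$, there are words $\mathbf c_1,\dots,\mathbf c_M\in(\mathbb F_q^m)^r$ such that*

$$d_H(\mathbf c_i,\mathbf c_j)\ge\frac{d_{srk}(\mathbf P_i,\mathbf P_j)}m-2\log_QM\quad\text{for all }i,j.$$

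*Proof.* Let $A$ be an $m\times m$ matrix of rank $\rho$, and let $\mathbf v$ be a uniform nonzero vector in $\mathbb F_q^m$. Then $A\mathbf v=\mathbf 0$ with probability $p=(q^{m-\rho}-1)/(Q-1)$. Hence

$$\mathbb E\,Q^{-\mathbf 1\{A\mathbf v\ne\mathbf 0\}}=p+\frac{1-p}Q=q^{-\rho}.$$

Choose independent uniform nonzero vectors $\mathbf v_1,\dots,\mathbf v_r$, and put $\mathbf c_i=(P_{i,1}\mathbf v_1,\dots,P_{i,r}\mathbf v_r)$. Multiplying the identity over the blocks gives

$$\mathbb E\,Q^{-d_H(\mathbf c_i,\mathbf c_j)}=Q^{-d_{srk}(\mathbf P_i,\mathbf P_j)/m}.$$

By Markov's inequality, a given pair violates the claim with probability at most $M^{-2}$. A union bound finishes the proof. ∎

Let $\lceil\mathbf D/m\rceil$ be the DRM with entries $\lceil[\mathbf D]_{ij}/m\rceil$. The right inequality below is the usual concatenation, cf. [11]. The left inequality shows that it is optimal up to $24\log M$ blocks.

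**Theorem 3.** *For $m\ge2$ and every $M\times M$ DRM $\mathbf D$,*

$$N_H(\lceil\mathbf D/m\rceil)-24\log M\le N_{srk}(\mathbf D)\le N_H(\lceil\mathbf D/m\rceil).$$

*Proof.* Replace each letter of $\mathbb F_Q$ by its multiplication matrix over $\mathbb F_q$. Different letters give matrices at rank distance $m$. This proves the right inequality.

For the left inequality, apply Lemma 7 to a shortest $\mathbf D$-code. Then append the words of Lemma 1(a) with $s=2\log_QM$. The resulting Hamming distances are integers and are at least $[\mathbf D]_{ij}/m$. Since $Q\ge4$ and $M\ge2$, the added length is $\lceil8\log_QM+16\log M\rceil\le24\log M$. ∎

**Theorem 4.** *Fix $q$ and $m\ge2$. For all sufficiently large $N$ and all $M$ with $N^2\le M\le2^N$,*

$$G_{srk}(N,M)=\Theta\bigl(\sqrt{N\log M}\bigr).$$

*The upper bound holds whenever $2\le M\le2^N$.*

*Proof.* **Upper bound.** Take a $Q$-ary $\mathbf D$-code of length $N$, and apply Lemma 1(b) with $\ell=\lceil N/m\rceil$. The new Hamming distances are at least $[\mathbf D]_{ij}/m-\sqrt{N\log M}$. Append the words of Lemma 1(a) with $s=\sqrt{N\log M}$. Since $\log M\le N$, we get

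$$N_H(\lceil\mathbf D/m\rceil)\le N/m+O\bigl(\sqrt{N\log M}\bigr).$$

Theorem 3 now gives the upper bound.

**Lower bound.** Let $\gamma>0$ be a small constant depending on $q$ and $m$. By monotonicity, we may replace $M$ by $\min\{M,\lfloor e^{\gamma N}\rfloor\}$. For large $N$, this preserves $M\ge N^2$ and changes $\log M$ by at most a constant factor. So assume $\log M\le\gamma N$.

Put $n=N$ and $g=\lfloor10^{-4}\log M\rfloor$, and take $S$ and $\varepsilon$ as in Lemma 3. For large $N$, we have $g\ge1$, $n\ge100g$ and $Q^2S\le20Q^2M^{0.501}\le M$. Define

$$\Delta=\frac{\sqrt{gN}}{200Q^4},\qquad r=\Bigl\lfloor\frac{N+\Delta}m\Bigr\rfloor\le\frac{4N}5.$$

We have $(\log M)^2\le2\cdot10^4\gamma gN$. A sufficiently small $\gamma$ therefore ensures that $2\log_QM\le\Delta/m$.

Take the list $Z$ given by Lemma 3 for $\mathcal F=\{0,1\}^r$. By (7), $N_H(\mathbf D_Z)=N$. Suppose that $mN_{srk}(\mathbf D_Z)\le N+\Delta$. After padding with zero blocks, there is a $\mathbf D_Z$-code with $r$ blocks, and $mr\ge N$ by (1).

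Apply Lemma 7 to this code. For a pair whose entry in $\mathbf D_Z$ is $w\le N$, the resulting Hamming distance is at least

$$\frac wm-\frac\Delta m\ge\frac rNw-\frac{2\Delta}m.$$

Thus (8) holds with $2\Delta/m$ in place of $\Delta$. Lemma 4 gives a list in $\mathcal F$ whose relative distances differ from those of $Z$ by at most

$$\frac{4Q^4\Delta}{mr}\le\frac1{50}\sqrt{g/N}<\varepsilon.$$

This contradicts the choice of $Z$. Hence $G_{srk}(N,M)>\Delta$. ∎

When $b=m$, the two distances have the same relaxation and the same Plotkin bound (2). Theorems 1 and 4 nevertheless separate them. If $M\ge N$ and $\log M=o(N)$, then $G_{srk}=o(G_b)$. The largest value of $N_b(\mathbf D)-mN_{srk}(\mathbf D)$, over the DRMs in Definition 3, then has order $N^{2/3}(\log M)^{1/3}$.

### A. Function-correcting codes under the sum-rank distance

Theorem 3 relates the optimal redundancy of any function to a classical coding problem. This leads to the counterpart of Theorem 2.

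**Theorem 5.** *Fix $q$ and $m\ge2$. Let $f$ be a function on $(\mathbb F_q^{m\times m})^k$ with $E\ge2$ values, let $t\ge1$, and put $d=\lceil(2t+1)/m\rceil$. Then*

$$N_H(E,d)-k-24\log E\le r_{srk}^f\le N_H(E,d).\tag{12}$$

*Moreover, the following statements hold.*

*(a) We have*

$$2t\lambda_E-O(k)\le N_H(\mathbf D_f)\le mr_{srk}^f\le2t\lambda_E+O(\sqrt{tk}+k).$$

*(b) Along any sequence with $t\to\infty$, $k=o(\sqrt t)$ and $E/t^{3/2}\to\infty$,*

$$mr_{srk}^f\ge\frac{2t}\theta+\Bigl(\sqrt{m\theta/Q}-o(1)\Bigr)\sqrt{\frac{2t}{\theta^3}}.$$

*(c) If $t=t_h$, $E=Q^{2h}$ and $k=o(\sqrt t)$, with odd $h\to\infty$, then*

$$mr_{srk}^f-N_H(\mathbf D_f)\ge\Bigl(\frac{\sqrt{m\theta}-1}{\sqrt Q}-o(1)\Bigr)\sqrt{\frac{2t}{\theta^3}},$$

*where $m\theta\ge3/2$.*

*Proof.* Choose one message for each function value. In an optimal FCC, their encodings have $n=k+r_{srk}^f$ blocks and pairwise distances at least $2t+1$. Theorem 3 gives the left side of (12). The same theorem gives $E$ words with $N_H(E,d)$ blocks and pairwise sum-rank distances at least $2t+1$. Using them as parity vectors proves the right side.

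(a) The entries of $\mathbf D_f$ between distinct chosen messages are at least $2t+1-mk$. So (2) gives the first inequality. The second follows from (1) and (3). For the third, apply Lemma 5 over $\mathbb F_Q$ with window length one, and use (12) and $\log E\le m^2k\log q$.

(b) By (a), $mn=(1+o(1))2t/\theta$. Lemma 7 turns the chosen encodings into $E$ words of length $n$ over $\mathbb F_Q$, with Hamming distances at least $(2t+1)/m-2\log_QE$. Apply Lemma 6 over $\mathbb F_Q$ with window length one, for which $\sigma_1^2=\theta/Q$. Both $\log E$ and $n^2/E$ are $o(\sqrt t)$, so

$$\theta mn\ge2t+\sqrt{m\theta/Q}\,\sqrt{mn}-o(\sqrt t).$$

Divide by $\theta$ and subtract $mk$.

(c) We have $N_H(\mathbf D_f)\le N_H(E,2t+1)$, and $E$ has order $t^2$. Subtract (4) from (b). ∎

The Plotkin-type bounds of [6] and [8] on $mr_{srk}^f$ are at most $2t/\theta$. This includes the tighter bound for linear functions in [8]. Part (b) therefore improves them throughout its range. Part (c) applies, for example, to every surjective $\mathbb F_q$-linear map $(\mathbb F_q^{m\times m})^{2h}\to\mathbb F_q^{2mh}$, for which $k=O(\log t)$.

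## V. Conclusion

We determined the order of the worst-case loss in the Hamming relaxation for irregular-distance codes. For fixed $q$ and $b,m\ge2$, it is $N^{2/3}(\log M)^{1/3}$ under the $b$-symbol distance when $N\le M\le2^N$. It is $\sqrt{N\log M}$ under the sum-rank distance when $N^2\le M\le2^N$. In these ranges, the worst-case loss is $o(N)$ exactly when $\log M=o(N)$.

For DRMs of functions, the loss is $O(\sqrt{tk}+k)$ under both distances. It is at least of order $\sqrt t$ along a sequence of linear functions with $k=O(\log t)$. We have not determined its exact dependence on $k$.
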